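\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\setq}{\mathscr{Q}}
\newcommand{\barq}{\overline{Q}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\setc}{C^{1-}_{\mathrm{RCI}}}

\begin{document}
\title{A short proof of the optimality conditions for robust utility maximization with intractable claims}
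\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the quantile optimization problem to which Li, Xu and Zhou reduce robust utility maximization with an intractable claim. Their main theorem characterizes the optimal quantile, for a fixed Lagrange multiplier, by an equation of obstacle type. We give a short proof under their hypotheses: a strictly concave differentiable utility, a lower bounded claim with finite expected utility, a well-posedness condition, and a tail condition on the pricing kernel. We regard a quantile as a stack of horizontal layers. Moving one thin layer shows that the equation is necessary, and comparing two quantiles layer by layer shows that it is sufficient. Neither integration by parts nor a truncation argument is needed. The layers also yield the existence of the optimal quantile and a formula for it. In the second-order version of the equation we read the differential term as a measure, since the pointwise reading turns out not to be sufficient for optimality in general.
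\end{abstract}

\section{Introduction}

Expected utility theory usually assumes that an investor knows the joint law of all the risks she faces. This is often too much to ask. She may have a good estimate of the distribution of a bonus or an insurance payment, and no estimate at all of how it depends on the stock market. Hou and Xu \cite{HX16} call such a payment an intractable claim, and study a mean--variance investor who guards against the least favorable dependence.

Li, Xu and Zhou \cite{LXZ23} treat the same question for expected utility. By the quantile formulation (see He and Zhou \cite{HZ11}) and a Lagrange multiplier, they arrive at the maximization of a concave integral functional over nonnegative increasing functions. Their main result, \cite[Theorem 4.5]{LXZ23}, says that a quantile is optimal if and only if it solves an ordinary integro--differential equation (OIDE) of obstacle type. Their Theorem 4.7 restates the OIDE as a second-order variational inequality.\footnote{Numbers of statements in \cite{LXZ23} refer to the arXiv version.}

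The proof in \cite{LXZ23} first derives a first-order inequality against all competing quantiles. It then obtains the boundary condition by a separate perturbation, tests the inequality with multiples of the optimizer and with indicators, and integrates by parts against the Stieltjes measure of the optimizer. The way back from the OIDE to the inequality is left to the reader. Since quantiles may be unbounded, several of these steps require attention to integrability. Chen and Xu \cite{CX26} carry out this program, with a truncation argument, for an $\alpha$-robust model with weighted exponential utility and smooth data. For related problems, Gao et al.\ \cite{GLWZ26} work with Karush--Kuhn--Tucker conditions and normal cones in $L^p$.

In this paper we use a different optimality condition. A quantile is a stack of horizontal layers, and each layer is an interval ending at $1$. We show that a quantile is optimal if and only if \emph{there is no first-order gain from moving the left endpoint of a single layer} (Proposition \ref{exchange}). Necessity takes one bounded perturbation. Sufficiency takes one comparison of integrands and Fubini's theorem. The OIDE, including its boundary condition, is then read off directly. We work under the hypotheses of \cite{LXZ23}, recalled as Assumptions \ref{a1}--\ref{a3}, and use none of the results of that paper. Under the same hypotheses we also show that the optimal quantile exists, which is not established there.

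We prove \cite[Theorem 4.5]{LXZ23} as stated, with the equation holding at every point. The sufficiency half of \cite[Theorem 4.7]{LXZ23}, however, is false if taken literally (Remark \ref{counter}). We prove it in full generality with the differential term read as a measure. We also prove it with the equation imposed at every point, provided that the utility has a negative second derivative and the quantile of the claim is locally absolutely continuous.

The decomposition into layers is not new. It is the inverse allocation approach to nonlinear pricing of Goldman, Leland and Sibley \cite{GLS84} and N\"oldeke and Samuelson \cite{NS07}. Augias \cite{A26} combines it with the ironing of Toikka \cite{T11}, for bounded allocations and bounded marginal objectives. In isotonic regression, Jordan, M\"uhlemann and Ziegel \cite{JMZ19} likewise optimize level by level, and optimality conditions in terms of cumulative sums are classical \cite{BBBB72}. Our Lemma \ref{layers} and Theorem \ref{existence} adapt this approach to unbounded quantiles. What we add is the one-layer exchange argument, which leads directly to the equations of \cite{LXZ23}.

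We proceed as follows. Section \ref{secpf} states the problem and the assumptions, and Section \ref{seclayer} gives its layer formulation. Section \ref{secsol} proves the two characterizations and the existence result. Section \ref{secexp} illustrates them with the exponential utility, and Section \ref{secend} concludes.

\section{Problem Formulation}\label{secpf}

Monotonicity is meant in the weak sense unless we say ``strictly'', and RCI stands for right-continuous and increasing. For a random variable $Y$, we write $Q_Y$ for its RCI quantile function on $(0,1)$. For any RCI function $Q$ we put $Q(0):=Q(0+)$. Let
\[
\setq:=\big\{Q:(0,1)\to[0,\infty)\;\big|\;Q\text{ is RCI}\big\}.
\]

\subsection{The quantile optimization problem}

An investor with utility function $u$ and endowment $x$ trades in a complete market, whose pricing kernel $\rho$ satisfies $\rho>0$ and $\E[\rho]<\infty$. At maturity she also receives a claim $\vartheta$ of which only the law is known. She chooses a market payoff $X\geq0$ with $\E[\rho X]\leq x$ so as to maximize $\inf_{Y\sim\vartheta}\E[u(X+Y)]$, where $Y\sim\vartheta$ means equality in law. In \cite{LXZ23} this is reduced to the problem
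\begin{equation}\label{P}
\sup_{Q\in\setq}J_\lam(Q),\qquad
J_\lam(Q):=\int_0^1\big[u\big(Q(t)+q(t)\big)-p(t)Q(t)\big]\dd t,
\end{equation}
where $\lam>0$ is the multiplier of the budget constraint and
\[
q(t):=Q_\vartheta(t),\qquad p(t):=\lam Q_\rho(1-t).
\]
Note that $p$ is positive and integrable. The theorems to be proved concern \eqref{P} alone, so the reduction serves only as motivation. We fix $\lam$ from now on.

\subsection{Standing assumptions}

The following three assumptions are in force throughout the paper.

\begin{assumption}\label{a1}
We have $\ell:=\min\{0,q(0)\}>-\infty$. The function $u$ is continuous on $[\ell,\infty)$ and continuously differentiable on $(\ell,\infty)$, and $u'$ decreases strictly to $0$ at infinity. Moreover, $\E[u(\vartheta)]<\infty$.
\end{assumption}

We set $u'(\ell):=u'(\ell+)\in(0,\infty]$.

\begin{assumption}\label{a2}
We have $\E[\widetilde u(\lam\rho)]<\infty$, where $\widetilde u(z):=\sup_{y\geq0}\big(u(y)-yz\big)$.
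\end{assumption}

\begin{assumption}\label{a3}
We have $u'(q(t))/Q_\rho(1-t)\to0$ as $t\to0+$.
\end{assumption}

\begin{remark}
Assumptions \ref{a1} and \ref{a3} are Assumptions 2.1 and 4.1 of \cite{LXZ23}. Assumption \ref{a2} follows from the well-posedness condition (4.5) imposed there. Indeed, $\widetilde u(z)\leq u((u')^{-1}(z))-z(u')^{-1}(z)$ if $z$ is in the range of $u'$, and $\widetilde u(z)=u(0)$ for all other $z>0$.
\end{remark}

The derivative of the integrand in \eqref{P} with respect to the payoff level is
\[
g(y,t):=u'\big(y+q(t)\big)-p(t),\qquad y\geq0,\ t\in(0,1).
\]
By Assumption \ref{a3}, there is $t_0\in(0,1)$ such that $u'(q)<p$ on $(0,t_0]$. Being decreasing, $u'(q)$ is therefore finite and integrable on $(0,1)$. So $g$ is continuous and strictly decreasing in $y$, and
\begin{equation}\label{gbound}
|g(y,\cdot)|\leq u'(q)+p\in L^1(0,1),\qquad g(y,\cdot)<0\ \text{ on }(0,t_0],\qquad\text{for all }y\geq0.
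\end{equation}

\section{Layer Formulation}\label{seclayer}

For $Q\in\setq$ and $y>0$, let $F_Q(y)\in[0,1]$ be the Lebesgue measure of $\{Q\leq y\}$. Then $F_Q(y)\to1$ as $y\to\infty$, and
\begin{equation}\label{cut}
Q(t)\leq y\ \text{ for }t<F_Q(y),\qquad Q(t)>y\ \text{ for }t>F_Q(y).
\end{equation}
Thus the layer $\{Q>y\}$ is an interval with endpoints $F_Q(y)$ and $1$. The value of a layer at height $y$ with left endpoint $t$ is
\[
G(y,t):=\int_t^1 g(y,s)\dd s,\qquad t\in[0,1].
\]

\begin{lemma}\label{layers}
For every $Q\in\setq$, the integral $J_\lam(Q)$ is well defined in $[-\infty,\infty)$, and
\begin{equation}\label{layerformula}
J_\lam(Q)=\E[u(\vartheta)]+\int_0^\infty G\big(y,F_Q(y)\big)\dd y.
\end{equation}
\end{lemma}

\begin{proof}
The integrand in \eqref{P} equals $u(q(t))+\int_0^{Q(t)}g(y,t)\dd y$. Since $u$ is concave and increasing, $u(y+q)-u(q)\leq u(y+\ell)-u(\ell)\leq u(y)-u(\ell)$. As $g$ decreases in $y$, it follows that
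\[
\int_0^\infty g^+(y,t)\dd y=\sup_{y\geq0}\big[u(y+q(t))-u(q(t))-yp(t)\big]\leq\widetilde u(p(t))-u(\ell).
\]
By Assumption \ref{a2}, $g^+$ is integrable on $(0,\infty)\times(0,1)$. Hence we may exchange the order of integration over $\{(y,t):0<y<Q(t)\}$, and \eqref{cut} gives \eqref{layerformula}.
\end{proof}

In particular, an optimal solution has a finite value, because $J_\lam(0)=\E[u(\vartheta)]\geq u(\ell)$. There is at most one optimal solution. Indeed, two distinct members of $\setq$ differ on an interval, so if both were optimal, their average would do strictly better by the strict concavity of $u$.

\section{Solution}\label{secsol}

\subsection{Characterization of solution}

Given $\barq\in\setq$, write $F:=F_{\barq}$ and
\[
H(t):=-\int_t^1 g\big(\barq(s),s\big)\dd s=\int_t^1\big[p(s)-u'\big(\barq(s)+q(s)\big)\big]\dd s.
\]
By \eqref{gbound}, $H$ is continuous on $[0,1]$, and $H(1)=0$. One may think of $H(t)$ as the marginal net cost of adding a thin layer over $[t,1)$ to $\barq$. The next result says that $\barq$ is optimal exactly when each of its layers starts where this cost is lowest.

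\begin{proposition}[Exchange condition]\label{exchange}
A quantile $\barq\in\setq$ is optimal for \eqref{P} if and only if
\begin{equation}\label{EC}
H(F(y))\leq H(t)\qquad\text{for all }y>0\text{ and }t\in[0,1].
\end{equation}
\end{proposition}

\begin{proof}
$\Longrightarrow$: Cut out the part of $\barq$ between the heights $y$ and $y+\ep$, and insert a layer of thickness $\ep$ over $[t,1)$:
\[
Q_\ep:=\barq-\min\big\{(\barq-y)^+,\ep\big\}+\ep\ind_{[t,1)}.
\]
The map $v\mapsto v-\min\{(v-y)^+,\ep\}$ is continuous, increasing and nonnegative on $[0,\infty)$, so $Q_\ep\in\setq$. The functions $h_\ep:=(Q_\ep-\barq)/\ep$ satisfy $|h_\ep|\leq1$ and converge pointwise to $\ind_{[t,1)}-\ind_{\{\barq>y\}}$ as $\ep\to0+$. Optimality, concavity, and dominated convergence with the bound \eqref{gbound} give
\[
0\geq\frac{J_\lam(Q_\ep)-J_\lam(\barq)}{\ep}\geq\int_0^1 g\big(Q_\ep(s),s\big)h_\ep(s)\dd s\;\longrightarrow\;H(F(y))-H(t).
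\]

$\Longleftarrow$: By \eqref{cut}, $g(y,s)\leq g(\barq(s),s)$ for $s<F(y)$, and the reverse inequality holds for $s>F(y)$. Hence, on whichever side of $F(y)$ the point $t$ lies,
\[
G(y,t)-G(y,F(y))=\int_t^{F(y)}g(y,s)\dd s\leq\int_t^{F(y)}g\big(\barq(s),s\big)\dd s=H(F(y))-H(t)\leq0.
\]
For any $Q\in\setq$, take $t=F_Q(y)$. Then \eqref{layerformula} yields $J_\lam(Q)\leq J_\lam(\barq)$.
\end{proof}

Letting $y\to\infty$ in \eqref{EC} gives $H\geq H(1)=0$, and taking $t=1$ gives $H(F(y))\leq0$. So \eqref{EC} is equivalent to
\begin{equation}\label{EC2}
H\geq0\ \text{ on }[0,1],\qquad H(F(y))=0\ \text{ for all }y>0.
\end{equation}

The main theorem is a rewording of \eqref{EC2}. In its statement, $\barq'(t):=+\infty$ if $\barq$ is not differentiable at $t$; this is the convention that \cite{LXZ23} adopts for nondifferentiable terms.

\begin{theorem}[Characterization of optimal solution I]\label{main1}
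Under Assumptions \ref{a1}--\ref{a3}, a function $\barq$ is the unique optimal solution to \eqref{P} if and only if it is RCI on $(0,1)$ and
\begin{equation}\label{OIDE}
\begin{cases}
\displaystyle\min\Big\{\barq'(t),\ \int_t^1\big[\lam Q_\rho(1-s)-u'\big(\barq(s)+Q_\vartheta(s)\big)\big]\dd s\Big\}=0,\quad t\in(0,1),\\[2mm]
\barq(0)=0.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Uniqueness was noted in Section \ref{seclayer}. For an RCI function, the first line of \eqref{OIDE} says that $H\geq0$ and that $\barq$ is locally constant on the open set $\{t\in(0,1):H(t)>0\}$. We show that \eqref{OIDE} is equivalent to \eqref{EC2}.

Assume \eqref{EC2}. If $a<b$ and $\barq(a)<y<\barq(b)$, then $[a,b]$ contains $F(y)$, which is a zero of $H$. So $\barq$ is constant on every interval where $H>0$. Next, $H$ is strictly decreasing on $[0,t_0]$ by \eqref{gbound}, hence positive on $[0,t_0)$. Therefore $F(y)\geq t_0$ for all $y>0$, that is, $\barq=0$ on $(0,t_0)$.

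Assume \eqref{OIDE}, and let $y>0$. Since $\barq(0)=0$, we have $\barq\in\setq$ and $F(y)>0$. Either $F(y)=1$, or \eqref{cut} shows that $\barq$ is not constant near $F(y)$. In both cases $H(F(y))=0$.
\end{proof}

\subsection{The second-order equation}

Let $\setc$ be the set of absolutely continuous functions on $(0,1)$ with RCI derivative. For $\Phi\in\setc$ such that $-\Phi'$ takes values in the range of $u'$, put
\[
Q_\Phi:=(u')^{-1}(-\Phi')-q,\qquad P(t):=\int_t^1p(s)\dd s.
\]
We consider the variational inequality
\begin{equation}\label{VI}
\min\big\{Q_\Phi',\ P-\Phi\big\}=0\quad\text{on }(0,1)
\end{equation}
with the boundary conditions
\begin{equation}\label{BC}
\Phi(1-)=0,\qquad\Phi'(0+)=-u'(q(0)).
\end{equation}
Since $Q_\Phi$ is a difference of two RCI functions, its derivative is locally a signed measure. We read \eqref{VI} accordingly: $Q_\Phi'\geq0$, $\Phi\leq P$, and $Q_\Phi'$ vanishes on the open set $\{\Phi<P\}$. This makes sense without any second derivative of $u$.

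In \cite{LXZ23} the first entry of \eqref{VI} is expanded by the chain rule and multiplied by $-u''$, which gives
\begin{equation}\label{VI2}
\min\Big\{\Phi''+q'\,u''\big((u')^{-1}(-\Phi')\big),\ P-\Phi\Big\}=0.
\end{equation}
Here the first entry is set to $+\infty$ at points where $\Phi'$ or $q$ is not differentiable. Whenever we refer to \eqref{VI2}, we assume that $u''$ exists at the points where it is evaluated.

\begin{theorem}[Characterization of optimal solution II]\label{main2}
Under Assumptions \ref{a1}--\ref{a3}, the following hold.
\begin{enumerate}[(1)]
\item If $\barq$ is optimal for \eqref{P}, then $\Phi(t):=\int_t^1u'(\barq(s)+q(s))\dd s$ belongs to $\setc$ and solves \eqref{VI}--\eqref{BC}. It also satisfies \eqref{VI2} almost everywhere.
\item If $\Phi\in\setc$ solves \eqref{VI}--\eqref{BC}, then $Q_\Phi$ is the unique optimal solution to \eqref{P}.
\item Suppose that $u''<0$ and that $q$ is locally absolutely continuous. Then the conclusion of (2) also holds for any $\Phi\in\setc$ that satisfies \eqref{BC} and satisfies \eqref{VI2} at every point.
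\end{enumerate}
In particular, \eqref{VI}--\eqref{BC} has at most one solution in $\setc$.
\end{theorem}

\begin{proof}
If $\Phi(1-)=0$ and $\barq=Q_\Phi$, then $\Phi'=-u'(\barq+q)$ and $P-\Phi=H$. Moreover, the second condition in \eqref{BC} is equivalent to $\barq(0)=0$, because $u'$ is continuous and strictly decreasing. At points where $\barq$ and $q$ are differentiable, the first entry of \eqref{VI2} equals
\begin{equation}\label{chain}
-u''(\barq+q)\,\barq'.
\end{equation}

(1) The function $-u'(\barq+q)$ is RCI and integrable, so $\Phi\in\setc$ and $Q_\Phi=\barq$. Theorem \ref{main1} gives \eqref{VI}--\eqref{BC}. The expression \eqref{chain} is defined and nonnegative almost everywhere, and it vanishes where $H>0$. This gives \eqref{VI2}.

(2) By \eqref{VI}--\eqref{BC}, $Q_\Phi$ is RCI and satisfies \eqref{OIDE}. Apply Theorem \ref{main1}.

(3) Since $u''<0$, the function $\barq=Q_\Phi$ is differentiable wherever $\Phi'$ and $q$ are. By \eqref{VI2} and \eqref{chain}, $\barq'\geq0$ almost everywhere, and $\barq'=0$ at every point of $\{\Phi<P\}$. The function $R:=(u')^{-1}(-\Phi')$ is increasing, so for $a<b$,
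\[
R(b)-R(a)\geq\int_a^bR'\dd t\geq\int_a^bq'\dd t=q(b)-q(a).
\]
Thus $\barq=R-q$ is increasing, and \eqref{VI} holds.

Finally, a solution $\Phi$ is determined by $Q_\Phi$ and $\Phi(1-)=0$.
\end{proof}

\begin{remark}\label{counter}
In \cite[Theorem 4.7]{LXZ23}, sufficiency is asserted for \eqref{VI2} holding almost everywhere, with no regularity assumed of $q$. Both points need amending.

First, an almost everywhere equation does not see jumps. If $\barq$ is optimal, then $S:=(\lfloor\barq\rfloor+1)\ind_{[t_0,1)}$ is a different quantile with $S\geq\barq$, $S(0)=0$ and $S'=0$ almost everywhere. Replacing $\barq$ by $S$ only increases $H$. So $\int_t^1u'(S+q)\dd s$ is a second function that satisfies \eqref{BC} and satisfies \eqref{VI2} almost everywhere.

Second, imposing \eqref{VI2} at every point is not enough if $q$ jumps. Let $u(y)=-e^{-y}$, let $\rho$ be lognormal, and let $p(t_1)=1$. Take $q=\ind_{[a,1)}$ with $t_1<a<1$, and $\Phi(t)=\int_t^1\min\{1,p\}\dd s$. On $(0,t_1)$, the first entry of \eqref{VI2} is zero and $\Phi<P$. On $[t_1,1)$, it lies in $[0,\infty]$ and $\Phi=P$. Also \eqref{BC} holds. Yet $Q_\Phi=(-\ln p)^+-\ind_{[a,1)}$ jumps downward at $a$, so it is not a quantile.
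\end{remark}

\subsection{Existence of solution}

The proofs above do not use the existence of an optimizer. It follows from Lemma \ref{layers} by choosing each layer separately, as in \cite{NS07}. The chosen layers are nested by the monotonicity argument of Topkis \cite{T78}.

\begin{theorem}\label{existence}
Under Assumptions \ref{a1}--\ref{a3}, let $\tau(y)$ be any maximizer of the continuous function $G(y,\cdot)$ on $[0,1]$, for each $y>0$. Then
\begin{equation}\label{formula}
\barq(t):=\inf\{y>0:\tau(y)>t\},\qquad t\in(0,1),
\end{equation}
is the optimal solution to \eqref{P}. Hence \eqref{OIDE} has exactly one RCI solution, and \eqref{VI}--\eqref{BC} has exactly one solution in $\setc$.
\end{theorem}

\begin{proof}
Let $y<z$. The function $D:=G(y,\cdot)-G(z,\cdot)$ is strictly decreasing, and
\[
D(\tau(y))\geq\max G(y,\cdot)-\max G(z,\cdot)\geq D(\tau(z)).
\]
So $\tau(y)\leq\tau(z)$. From $G(y,\tau(y))\geq G(y,1)=0$ we get
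\[
\int_{\tau(y)}^1p\dd s\leq\int_0^1u'(y+q)\dd s\longrightarrow0\qquad\text{as }y\to\infty,
\]
so $\tau(y)\to1$. Hence the generalized inverse \eqref{formula} belongs to $\setq$, and $\tau(y)\leq F_{\barq}(y)\leq\tau(y+)$. Thus $F_{\barq}=\tau$ outside a countable set, and $\barq$ is optimal by \eqref{layerformula}.
\end{proof}

\section{A Special Case of Exponential Utility}\label{secexp}

Let $u(y)=-e^{-\alpha y}$ with $\alpha>0$. Assumption \ref{a2} is then automatic, and Assumption \ref{a3} says that $\rho$ is unbounded. It is observed in \cite{LXZ23} that \eqref{P} becomes a rank-dependent utility problem, of the kind solved by Xia and Zhou \cite{XZ16} and Xu \cite{X16}. We recover its solution from \eqref{formula}.

Put $c:=\E[e^{-\alpha\vartheta}]$. Define an increasing homeomorphism $\kappa$ of $[0,1]$ and a function $\varphi$ on $[0,1]$ by
\[
\kappa(t):=\frac1c\int_0^te^{-\alpha q(s)}\dd s,\qquad
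\varphi(\kappa(t)):=-\frac1c\int_t^1Q_\rho(1-s)\dd s.
\]
Let $\delta$ be the concave envelope of $\varphi$, and $\delta'$ its right derivative.

\begin{corollary}\label{expo}
If $u(y)=-e^{-\alpha y}$, $\vartheta$ is lower bounded and $\rho$ is unbounded, then the optimal solution to \eqref{P} is
\[
\barq(t)=\frac1\alpha\left(\ln\frac{\alpha}{\lam\,\delta'(\kappa(t))}\right)^{+}.
\]
\end{corollary}

\begin{proof}
We have $G(y,t)=c\big[u'(y)(1-\kappa(t))+\lam\varphi(\kappa(t))\big]$. So $\kappa(\tau(y))$ maximizes $\lam\varphi(z)-u'(y)z$ over $z\in[0,1]$. Since $\delta\geq\varphi$ and both functions have the same affine majorants, it also maximizes the concave function $\lam\delta(z)-u'(y)z$. Therefore $\lam\delta'(\kappa(t))\geq u'(y)$ if $\tau(y)>t$, and $\lam\delta'(\kappa(t))\leq u'(y)$ otherwise. As $\tau(y)\to1$, the first inequality shows that $\delta'(\kappa(t))>0$. Solving both inequalities for $y$ and using \eqref{formula} gives the result.
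\end{proof}

The formula in \cite[Theorem 5.1]{LXZ23} is printed without the positive part and with $t$ in place of $\kappa(t)$. It should be read as above.

\section{Concluding Remarks}\label{secend}

The main theorem of \cite{LXZ23} expresses a single fact: at the optimum, no layer of the payoff can be moved with profit. Working with one layer at a time keeps the perturbation bounded. As a result, the proof never needs to know whether $\barq$ has a finite cost, or how the product $H\barq$ behaves near $1$.

All our results concern a fixed multiplier $\lam$. To return to the investment problem, one must choose $\lam$ so that $\int_0^1\barq(t)Q_\rho(1-t)\dd t=x$, and then replicate the corresponding payoff as in \cite[Theorem 4.8]{LXZ23}. As in that paper, the existence of such a multiplier has to be checked separately.

\end{document}
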